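# Exact Minimax Rates for Multivariate Distribution Function L¹-Deconvolution: A Phase Transition at Error Order 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract -** We determine the minimax risk, including its logarithmic factor, for recovering an arbitrary distribution function on $\mathbb R^d$ in the $L^1$-distance on a cube, when the coordinates carry independent, known, ordinary smooth errors. Suppose that the largest error order $\beta>1/2$ is attained by $\nu\ge2$ coordinates. The risk has exact order $n^{-1/(2\beta+1)}(\log n)^\kappa$, where $\kappa=\frac12+\frac{\nu-2}{2\beta+1}$ for $\beta<3/2$ and $\kappa=\frac\nu2\cdot\frac{2\beta-1}{2\beta+1}$ for $\beta>3/2$. Laplace errors thus give $n^{-1/5}(\log n)^{3d/10}$ in every dimension $d\ge2$. The transition has no univariate counterpart. We also find the exact rates for bounded densities and for independent coordinates, and all three rates differ.

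**Keywords:** deconvolution, distribution functions, minimax rates, rate-distortion inequalities, Riesz products.

## 1. Introduction

Consider the convolution model

$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

in $\mathbb R^d$, where

- the signals $X_i$ are i.i.d. with unknown law $\mu$ and distribution function $F_\mu$;
- the errors $\varepsilon_i$ are i.i.d. with a known law, and independent of the signals.

For a class $\mathcal P$ of laws on $\mathbb R^d$ and $Q=[0,1]^d$, we study

$$\mathfrak R_n(\mathcal P)=\inf_{\hat F}\sup_{\mu\in\mathcal P}\mathrm E\|\hat F-F_\mu\|_{L^1(Q)}.$$

The loss has to be localized when $d\ge2$. Two distribution functions with different first marginals are at infinite distance in $L^1(\mathbb R^d)$, as one sees by letting the other coordinates tend to $+\infty$. Two Gaussian signals with different first marginals produce equivalent laws for the data, so every estimator has infinite global risk at one of them.

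### 1.1. Assumptions on the Noise

The error coordinates are independent. Their characteristic functions $\varphi_j$ are continuously differentiable and satisfy, for some $\beta_j>0$,

$$|\varphi_j(t)|\asymp(1+|t|)^{-\beta_j},\qquad |(1/\varphi_j)'(t)|\lesssim(1+|t|)^{\beta_j-1},\qquad t\in\mathbb R.\tag{2}$$

These conditions follow from those of Scricciolo [13]. We set $\beta=\max_j\beta_j$ and $\nu=\#\{j:\beta_j=\beta\}$, and assume $\beta>1/2$.

For $d=1$, the rate $n^{-1/(2\beta+1)}$ is due to [4]; see also [3] and [12]. The multivariate problem was posed in [13], which states the rate $n^{-1/\sum_j(2\beta_j+1)}$ for the global loss when all $\beta_j>1/2$. Remark 3 there leaves open whether independence of the signal coordinates changes the rate. The exponents stated in [14] for Nikol'skii classes also accumulate over the coordinates. On a cube, the dimension turns out to enter only through a logarithm, as in other problems suited to hyperbolic crosses [1], [5].

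Let $\mathcal P_{\rm all}$ be the class of all laws and $\mathcal P_{\rm ind}$ that of product laws. Let $\mathcal P_{\rm bd}$ consist of the laws whose marginals of every dimension $1,\dots,d$ have densities bounded by a fixed $M\ge1$. Theorems 1 and 2 show that

$$\mathfrak R_n(\mathcal P)\asymp n^{-1/(2\beta+1)}(\log n)^{\kappa},$$

with $\kappa$ as follows.

| Class | $\kappa$ |
|---|---|
| $\mathcal P_{\rm ind}$, or $\mathcal P_{\rm all}$ with $\nu=1$ | $0$ |
| $\mathcal P_{\rm bd}$ | $\frac{\nu-1}{2\beta+1}$ |
| $\mathcal P_{\rm all}$, $\nu\ge2$, $\beta\le3/2$ | $\frac12+\frac{\nu-2}{2\beta+1}$ |
| $\mathcal P_{\rm all}$, $\nu\ge2$, $\beta\ge3/2$ | $\frac\nu2\cdot\frac{2\beta-1}{2\beta+1}$ |

There is one exception. For $\mathcal P_{\rm all}$ with $\nu\ge2$ and $\beta=3/2$, our bounds differ by a factor $\sqrt{\log\log n}$.

The metric entropy of functions with an integrable mixed derivative was recently found in [9], following the solution of the Brownian sheet small ball problem in [2]. The usual entropy heuristic then suggests the third row of the table for every $\beta$. This prediction fails above $3/2$, where the hardest laws occupy only a small fraction of the rectangles of critical volume. The main difficulty is to prove that no other laws are harder, which we do through a new coding inequality for random measures (Proposition 1).

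### 1.2. Notations

Constants in $\lesssim$ and $\asymp$ depend neither on $n$, which is taken large, nor on the signal law or its prior. Throughout,

$$m=\log n,\qquad S=m^{\nu-1}.$$

A *shape* is a vector $r\in\mathbb N_0^d$, and $|r|=\sum_jr_j$. We write $\mathcal F$ for the Fourier transform, $d_H$ for Hellinger distance, $H$ for entropy and $I$ for mutual information. The total correlation of $V=(V_w)$ is $\mathrm{TC}(V)=\sum_wH(V_w)-H(V)$. If the $V_w$ are conditionally independent given $\xi$, then

$$0\le \mathrm{TC}(V)=\sum_wI(\xi;V_w)-I(\xi;V).\tag{3}$$

### 1.3. Organization of the Paper

Section 2 contains the coding inequality and the upper bounds. Section 3 gives the lower bounds, and Section 4 lists what remains open.

## 2. Upper Bound

We may add independent gamma variables to the observed coordinates with $\beta_j<\beta$. We can therefore assume that these have a common order $\beta'\in(1/2,\beta)$, with $\beta'>1$ if $\beta>1$. The noise then has a density $g=\otimes_j g_j$, with $g_j\in L^2$ and with $g_j$ bounded if $\beta>1$. Put $q=2$ if $\beta>1$ and $q=4/3$ otherwise, and define

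$$\|\tau\|_*=\Big\|\mathcal F^{-1}\Big[\mathcal F\tau\cdot\prod_j(1+t_j^2)^{-\beta_j/2}\Big]\Big\|_q.$$

### 2.1. Localization and Kernels

Take a smooth $\zeta$ with $1_{[-1,2]}\le\zeta\le1_{[-2,3]}$, and let $\zeta_\pm(u)=(1-\zeta(u))1_{\{\pm u>0\}}$. Keep each coordinate $u$ of a signal, independently, with probability $\zeta(u)$. Otherwise redraw it from a fixed smooth density on $[-2,-1]$ if $u<0$, or on $[2,3]$ if $u>0$. The resulting law $\tilde\mu$ lives on $[-2,3]^d$ and has the same distribution function as $\mu$ on $Q$.

**Lemma 1.** *(a) $\mathcal F\tilde\mu(t)$ has an unbiased estimator based on $Y_1$ of modulus $\lesssim\prod_j(1+|t_j|)^{\beta_j}$.*

*(b) For all laws $\mu_1,\mu_2$, $\|\tilde\mu_1-\tilde\mu_2\|_*\lesssim d_H(\mu_1*g,\mu_2*g)$.*

*Proof.* Fix $j$. For $f(x)=\int e^{isx}\check f(s)\,ds$ in $C_c^\infty$, put $f^\sharp(y)=\int e^{isy}\check f(s)/\varphi_j(s)\,ds$. Then $\mathrm Ef^\sharp(x+\varepsilon_{1,j})=f(x)$. For $f=\zeta e^{it\cdot}$ we get $|f^\sharp|\lesssim(1+|t|)^{\beta_j}$. The functions $(\zeta_\pm')^\sharp$ are integrable, since their Fourier transforms lie in $H^1$. Suitable primitives $\zeta_\pm^\sharp$ are therefore bounded and unbiased for $\zeta_\pm$. Products over $j$ give (a).

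By (2) and Mikhlin's theorem, $(1+t^2)^{-\beta_j/2}/\varphi_j$ is an $L^q$-multiplier. Multiplication by $\zeta$ is bounded on Bessel potential spaces. So the kept part of a coordinate is controlled by a bounded operator on $L^q$, and the redrawn parts by integration against $\zeta_\pm^\sharp$. With $f_i=\mu_i*g$, expanding the tensor product gives

$$\|\tilde\mu_1-\tilde\mu_2\|_*\lesssim\sum_{J\subset\{1,\dots,d\}}\Big\|\int|f_1-f_2|\,dy_{J^c}\Big\|_{L^q(\mathbb R^J)}.$$

By Cauchy–Schwarz, the inner integral is at most $u\sqrt{2(f_{1,J}+f_{2,J})}$, where $\|u\|_2=d_H(f_1,f_2)$ and $f_{i,J}$ is a marginal density. These marginals are uniformly bounded in $L^2$, and in $L^\infty$ if $\beta>1$. Hölder's inequality gives (b). □

Let $K(x)=\prod_je^{-x_j}1_{\{x_j\ge0\}}$. If $\mathcal I_j$ denotes integration from $-2$ in the $j$th variable, then $F_{\tilde\mu}=\prod_j(1+\mathcal I_j)(K*\tilde\mu)$. It thus suffices to estimate $K*\tilde\mu$ in $L^1([-2,1]^d)$.

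Fix $B=2^{48}$ and a smooth even $\theta$ with $1_{[-1,1]}\le\theta\le1_{[-2,2]}$. Set $\theta_0=\theta$ and $\theta_l=\theta(\cdot/B^l)-\theta(\cdot/B^{l-1})$. Define $K_r$ by $\mathcal FK_r=\mathcal FK\cdot\otimes_j\theta_{r_j}$, and let $K_U=\sum_{r\in U}K_r$. The spectra of the $K_r$ have bounded overlap, and their univariate factors obey

$$|K_l(x)|+B^{-l}|K_l'(x)|\lesssim(1+B^l|x|)^{-2}.\tag{4}$$

In particular, $\|K_r\|_1+\|K_r\|_2^2\lesssim B^{-|r|}$.

Put $\lambda_j=1$ if $\beta_j=\beta$, and otherwise fix $\lambda_j\in(\frac{2\beta'-1}{2\beta-1},1)$. The *size* of a shape is $z_r=B^{-\sum_j\lambda_jr_j}\ge B^{-|r|}$. Summing first over the $\nu$ maximal coordinates gives, for $\alpha>0$ and $h\ge n^{-C}$,

$$\sum_{z_r\le h}B^{-\alpha|r|}\lesssim Sh^\alpha,\qquad\sum_{z_r>h}B^{\sum_j(2\beta_j-1)r_j}\lesssim Sh^{1-2\beta}.\tag{5}$$

Since $B^{\sum_j(\beta_j-1)r_j}\le z_r^{1-\beta}$, the Marcinkiewicz multiplier theorem yields

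$$\|K_U*\tau\|_q\lesssim\Big(\sup_{r\in U}z_r^{1-\beta}\Big)\|\tau\|_*.\tag{6}$$

For $q=2$, the same bound holds for $(\sum_{r\in U}\|K_r*\tau\|_2^2)^{1/2}$.

### 2.2. The Distribution Function Estimator

Lemma 1(a), Plancherel's identity and (5) give linear estimators $\hat f_r$ with

$$\sum_{z_r>h}\mathrm E\|\hat f_r-K_r*\tilde\mu\|_2^2\lesssim Sh^{1-2\beta}/n.\tag{7}$$

For $\mathcal P_{\rm all}$ we also use posterior means. The $[0,1]$-valued estimators form a weak\* compact convex subset of $L^\infty(\mathbb R^{dn}\times Q)$, on which each risk is convex and lower semicontinuous. By the minimax theorem [7], it suffices to bound the Bayes risk uniformly over finitely supported priors.

Let $\mu$ be drawn from such a prior, and put $\bar\mu=\mathrm E[\tilde\mu\mid Y_1,\dots,Y_n]$. For each loss used below, Jensen's inequality shows that $\bar\mu$ is within a constant factor of any other estimator. We may therefore treat different sets of shapes with different estimators.

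Let $\mathcal Y=(k,Y_1,\dots,Y_k)$, with $k$ independent and uniform on $\{0,\dots,n-1\}$, and write $\bar\mu_Z=\mathrm E[\tilde\mu\mid\mathcal Y,Z]$. The next lemma uses the chain rule as in [16].

**Lemma 2.** *If $Z$ is conditionally independent of the sample given $\mu$, and $Z'$ is a function of $Z$, then $\mathrm E\|\bar\mu_Z-\bar\mu_{Z'}\|_*^2\lesssim I(\mu;Z)/n$.*

*Proof.* Apply Lemma 1(b) and bound $d_H^2$ by the Kullback–Leibler divergence. For fixed $k$, the mean of that divergence is

$$I(Y_{k+1};Z\mid Y_1,\dots,Y_k,Z')\le I(Y_{k+1};Z\mid Y_1,\dots,Y_k).$$

These terms sum to $I(Y_1,\dots,Y_n;Z)\le I(\mu;Z)$. □

### 2.3. A Coding Inequality

All random variables in this subsection take finitely many values. For $\varrho>0$ and $1<p<2$, let

$$\Phi(x)=(1+x^2/\varrho^2)^{p/2}-1.$$

This function is convex in $x$ and concave in $x^2$, and $\Phi(x)\le|x/\varrho|^s$ for $s\in\{p,2\}$. For $c\ge1$ we have $c\Phi(x)\le\Phi(cx)\le c^2\Phi(x)$, so $\sqrt\Phi$ is subadditive.

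Let $D(x)$ be any positively weighted sum of the values of $\Phi$ at the coordinates of $x$, and put $[X]=(\mathrm ED(X))^{1/2}$. Then $[\cdot]$ is subadditive and does not increase under conditional expectation. Hence

$$[X-\mathrm E(X\mid\mathcal G)]\le2[X-Z]\quad\text{for every }\mathcal G\text{-measurable }Z.\tag{8}$$

The next lemma combines conditionally independent copies [17] with the pinning idea of [10].

**Lemma 3.** *Let $V_1,\dots,V_B,T$ be random vectors, $\Sigma=\sum_wV_w-T$, $V_{-w}=(V_{w'})_{w'\ne w}$ and $k_0=\lceil2^8B^4/(p-1)\rceil$. There are vectors $M_w$, each generated from $(V_w,T)$ with fresh randomness, such that*

$$I(V_w;M_w\mid T)\le k_0I(V_w;V_{-w}\mid T),\qquad\sum_w[V_w-M_w]^2\le32\sqrt B\,[\Sigma]^2.$$

*Proof.* We first note that, for $0<\eta\le1$,

$$\Phi(y)\le\eta\Phi(x)+\frac4{\eta(p-1)}\{\Phi(x+y)-\Phi(x)-\Phi'(x)y\}.\tag{9}$$

For $|y|\le\eta|x|$ this is convexity. Otherwise take $\varrho=1$ and use Taylor's formula, with $\Phi''(u)\ge(p-1)(1+u^2)^{p/2-1}$ on $|u|\le2|y|/\eta$ and $\Phi(y)\le y^2(1+y^2)^{p/2-1}$.

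For each $w$, draw independent samples $C_w^1,C_w^2,\dots$ from the law of $V_{-w}$ given $(V_w,T)$. Let $M_w^k=\mathrm E[V_w\mid T,C_w^1,\dots,C_w^k]$. Since $V_w-\Sigma$ is a function of $(T,V_{-w})$, (8) gives

$$[M_w^k-M_w^1]\le[V_w-M_w^1]\le2[\Sigma].$$

Apply (9), with $\eta=1/(8B^2)$, to the increments of the martingale $M_w^k-M_w^1$. The expectations of the terms in braces telescope. Hence some $k=k_w\le k_0$ satisfies $[M_w^{k+1}-M_w^k]\le[\Sigma]/B$. Take $M_w=M_w^{k_w}$. The information bound follows from (3).

Let $e_w=V_w-M_w$, and let $\mathcal G$ be generated by $T$ and all the copies used. The true $V_{-w}$ acts as one more copy, so $\mathrm E[e_w\mid\mathcal G,V_{-w}]$ has the law of $M_w^{k_w+1}-M_w^{k_w}$. For any set $J$ of indices,

$$\mathrm E[\Sigma\mid\mathcal G,(V_w)_{w\in J}]=\sum_wM_w-T+\sum_{w\in J}e_w+e_J',\qquad[e_J']\le[\Sigma].$$

Subtracting the identities for $J$ and $J^c$ gives $[\sum_w\pm e_w]\le4[\Sigma]$ for all signs. To conclude, average over the signs. Concavity in $x^2$, Khintchine's inequality and Jensen's inequality give

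$$\sum_w\Phi(x_w)\le\sqrt B\,\Phi(\|x\|_2)\le2\sqrt B\,\mathrm E_\pm\Phi\Big(\sum_w\pm x_w\Big).\qquad\square$$

Let $\mathbb T$ be the set of leaves of the $B$-ary tree of depth $\ell$. A *cell* of shape $r\in\{0,\dots,\ell\}^d$ is a product of $d$ sets, the $j$th consisting of the leaves below a node of depth $r_j$. We identify a measure on $\mathbb T^d$ with the array of its cell masses. Take weights $\omega_r>0$ that shrink by a factor of at least $B^{3/4}$ whenever one coordinate of $r$ increases by 1. Put

$$D_r(x)=\omega_r\sum_{R\text{ of shape }r}\Phi(x(R)),\qquad D=\sum_rD_r.$$

Let $A\ge32B(k_0+1)$, $t_0>0$ and $t_i=t_0A^i$ for $i\in\mathbb Z$. For a random nonnegative measure $\xi$ on $\mathbb T^d$, define

$$J_i=\inf_Z\{\mathrm ED(\xi-Z)+t_iI(\xi;Z)\},\qquad\mathrm{Ent}(\xi)=\sum_{x\in\mathbb T^d}\mathrm E\Big[\xi(x)\log\frac{\xi(x)}{\mathrm E\xi(x)}\Big].$$

The infimum is over random arrays. We call $Z$ *good* for $J_i$ if it attains the infimum within a factor 2.

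**Proposition 1.** *Fix $\gamma\in(0,1]$, a nonrandom array $x_0$ and sets of shapes $U_i$. Put $c_{i,r}=t_i/\Phi^{-1}(t_i/\omega_r)$ and*

$$G_i=\gamma\,\mathrm E\xi(\mathbb T^d)\sum_{r\in U_i}c_{i,r}+\frac{\mathrm{Ent}(\xi)}\gamma\max_{r\in U_i}c_{i,r}+\sum_{r\notin U_i}\mathrm ED_r(\xi-x_0).$$

*If $a_i>0$ and the ratios $a_i/a_{i+1}$ lie in a compact subset of $(1,4)$, then*

$$\sum_{i\in\mathbb Z}a_iJ_i\le C\sum_{i\in\mathbb Z}a_iG_i,$$

*where $C$ depends only on $d,p,A$ and that compact set.*

*Proof.* We use induction on $d$, starting from $d=0$.

*The scalar case*

Here there is a single cell, of weight $\omega$. If its shape is not in $U_i$, take $Z=x_0$. Otherwise put $\lambda=\mathrm E\xi$, $\Delta=\xi-\lambda$ and $\sigma=\Phi^{-1}(t_i/\omega)$; we may assume $\lambda>0$. Round $\Delta/\sigma$ towards zero to an integer $N$, and take $Z=\lambda+\sigma N$. The distortion is at most $t_i\mathrm E|\Delta|/\sigma$.

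Let $b=\mathrm E[|\Delta|\log(1+|\Delta|/(\gamma\lambda))]$. Then $\mathrm E|\Delta|\le\gamma\lambda+2b$. Bounding $H(N)$ by its cross-entropy with the law proportional to $(1+\sigma/(\gamma\lambda))^{-|k|}$ on $\mathbb Z$ gives $\sigma H(N)\le2\gamma\lambda+b$. Finally, the inequalities

$$\log(1+y/\gamma)\le\gamma^{-1}\log(1+y),\qquad|\Delta|\log(1+|\Delta|/\lambda)\le2\{\xi\log(\xi/\lambda)-\Delta\}$$

give $b\le2\,\mathrm{Ent}(\xi)/\gamma$. Thus $J_i\le6G_i$.

*Predicting a node from its descendants*

Let $d\ge1$. For a node $v$ of the first tree, restrict $\xi$ to first coordinates below $v$ and project onto $\mathbb T^{d-1}$. Call the result $\xi_v$. Define $D^v$ and $J_i(v)$ using the weights $\omega_r$ with $r_1$ equal to the depth of $v$. By (3), $J_i\le\bar J_i:=\sum_vJ_i(v)$.

Fix $i$ and an integer $L\ge1$. Choose $Z_v$ good for $J_{i-L}(v)$, each generated from $\xi_v$ with fresh randomness. Mark each depth independently with probability $A^{-L}$, and condition on the marks. Let $W_v$ collect the $Z_w$ of the strict descendants of $v$ at marked depths, and set $\xi_v'=\mathrm E[\xi_v\mid W_v,Z_v]$. Write $w\prec v$ when $w$ is a child of $v$. We claim that, on average over the marks,

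$$\sum_v\mathrm E\,\mathrm{Ent}(\xi_v'\mid W_v)\le A^L\mathrm{Ent}(\xi),\qquad t_i\sum_v\mathrm{TC}((W_w)_{w\prec v})\le2\bar J_{i-L}.\tag{10}$$

Let $\psi(s)=s\log s$. By the log-sum inequality, the $v$th term of the first sum is at most

$$\sum_{x:\,x_1\text{ below }v}\big\{\mathrm E\psi(\mathrm E[\xi(x)\mid W_v,Z_v])-\mathrm E\psi(\mathrm E[\xi(x)\mid W_v])\big\}.$$

For fixed $x$, the conditioning increases along the marked ancestors of $x_1$. So the terms of the marked nodes add up to at most $\mathrm{Ent}(\xi)$. The term of $v$ does not depend on the mark of its own depth, which proves the first bound.

For the second, (3) gives

$$\mathrm{TC}((W_w)_{w\prec v})\le\sum_{w\prec v}I(\xi;W_w)-I(\xi;W_v)+\sum_{w\prec v,\ w\text{ marked}}I(\xi_w;Z_w).$$

Summed over $v$, the first two terms telescope to a nonpositive number. Since $t_iA^{-L}=t_{i-L}$, (10) follows.

Apply the induction hypothesis to the conditional law of $\xi_v'$ given $W_v$, with the weights $a_{i'}\vartheta^{|i-i'|}$. These are admissible, uniformly in $i$, for a fixed $\vartheta<1$ close to 1. Put

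$$\tilde G_i=a_i^{-1}\sum_{i'}a_{i'}\vartheta^{|i-i'|}G_{i'}.$$

Summing over $v$, we use (10) for the entropy terms and Jensen's inequality for the terms with $r\notin U_{i'}$. We obtain arrays $V_v$, generated from $(W_v,\xi_v')$ with fresh randomness, such that on average over the marks

$$\sum_v\{\mathrm ED^v(\xi_v'-V_v)+t_iI(\xi_v';V_v\mid W_v)\}\le CA^L\tilde G_i.$$

The pairs $(W_w,V_w)$, $w\prec v$, are conditionally independent given $\xi$. By (3) and data processing,

$$\mathrm{TC}_v:=\mathrm{TC}((V_w)_{w\prec v})\le\mathrm{TC}((W_w)_{w\prec v})+\sum_{w\prec v}I(\xi_w';V_w\mid W_w).$$

Together with (8) and (10), this shows that for some choice of marks

$$\sum_v\{\mathrm ED^v(\xi_v-V_v)+t_i\mathrm{TC}_v\}\le C(\bar J_{i-L}+A^L\tilde G_i).\tag{11}$$

*Using the sum over the children*

For an internal node $v$, generate from $\xi_v$ a fresh $T$ that is good for $J_{i+1}(v)$. Apply Lemma 3 to $(V_w)_{w\prec v}$ and $T$, with the distortion of the children. Since $\xi_v=\sum_{w\prec v}\xi_w$,

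$$[\Sigma]^2\le2B^{-3/4}\mathrm ED^v(\xi_v-T)+2B\sum_{w\prec v}[\xi_w-V_w]^2.$$

Also $I(V_w;V_{-w}\mid T)\le\mathrm{TC}_v+I(\xi_v;T)$, so

$$I(\xi_w;M_w)\le(k_0+1)I(\xi_v;T)+k_0\mathrm{TC}_v.$$

Use $M_w$ as a competitor in $J_i(w)$. Both $128B^{-1/4}$ and $B(k_0+1)/A$ are at most $1/32$, whence

$$\sum_{w\prec v}J_i(w)\le\t1116J_{i+1}(v)+C\Big(\sum_{w\prec v}[\xi_w-V_w]^2+t_i\mathrm{TC}_v\Big),$$

where the coefficient of $J_{i+1}(v)$ is $1/16$. At the root, the induction hypothesis gives the bound $C\tilde G_i$ directly. By (11),

$$\bar J_i\le\frac1{16}\bar J_{i+1}+C\bar J_{i-L}+CA^L\tilde G_i,$$

with $C$ independent of $L$.

The series $\sum_ia_i\bar J_i$ converges, because $\bar J_i$ is bounded and is at most $t_i\sum_vH(\xi_v)$. Multiply the last inequality by $a_i$ and sum. For $L$ large, each of the first two terms on the right contributes at most a quarter of the left side. Since $\sum a_i\tilde G_i\lesssim\sum a_iG_i$, the proof is complete. □

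### 2.4. Rates of Convergence

**Theorem 1.** *Assume (1), (2) and $\beta>1/2$. For each class in the table,*

$$\mathfrak R_n(\mathcal P)\lesssim n^{-1/(2\beta+1)}(\log n)^\kappa,$$

*with an extra factor $\sqrt{\log\log n}$ if $\mathcal P=\mathcal P_{\rm all}$, $\nu\ge2$ and $\beta=3/2$.*

*Proof.*

*The linear cases*

Use (7) and discard the shapes with $z_r\le h$. By (5), this costs $O(Sh)$ in $L^1$, which settles $\nu=1$. For $\mathcal P_{\rm ind}$, raise all error orders to $\beta$ and multiply the univariate estimators, clipped to $[0,1]$. On $\mathcal P_{\rm bd}$, the density of $\tilde\mu$ is bounded in $L^2$, so the discarded part is $O(h)$ in $L^2$. Take $h^{2\beta+1}=S/n$.

From now on, $\mathcal P=\mathcal P_{\rm all}$ and $\nu\ge2$.

*Revealing noise-free observations*

We use a Bayesian form of Maurey's sampling argument [11]. Define

$$h_0^{2\beta+1}=\frac S{mn},\qquad\varrho_0=\sqrt m\,h_0,\qquad n_a=\Big\lfloor\frac{2^{-a}S}{mh_0}\Big\rfloor.$$

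By (7), the shapes with $z_r>h_0$ cost $O(\varrho_0)$ in root mean square.

Let $Z^a$ be the first $n_a$ terms of an i.i.d. sequence from $\tilde\mu$, rounded to a grid of mesh $n^{-4}$. Then $I(\mu;Z^a)\lesssim n_am$. Comparing $\bar\mu_{Z^a}$ with the empirical measure of $Z^a$, and using (5), gives for $U\subset\{z_r\le h\}$

$$\mathrm E\|K_U*(\tilde\mu-\bar\mu_{Z^a})\|_2^2\lesssim\frac{Sh}{n_a\vee1}+n^{-4}.\tag{12}$$

Only $O(m)$ indices have $n_a>0$, so the rounding terms are negligible. Write

$$\tilde\mu-\mathrm E[\tilde\mu\mid\mathcal Y]=(\tilde\mu-\bar\mu_{Z^0})+\sum_a(\bar\mu_{Z^a}-\bar\mu_{Z^{a+1}}).$$

On $\{z_r\le h_0\}$, the first term costs $O(\varrho_0)$ by (12). Split the $a$th increment at size $yh_0$, where $y\le1$. Lemma 2 and (6) bound its part with $yh_0<z_r\le h_0$, and (12) bounds the rest. The respective costs are of order

$$\varrho_0\,2^{-a/2}\max(1,y^{1-\beta})\qquad\text{and}\qquad\varrho_0\sqrt{2^ay}.\tag{13}$$

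If $\beta<3/2$, take $y=2^{-\vartheta a}$ with $\vartheta>1$ and $\vartheta(2\beta-2)<1$. Both series are geometric, and the risk is $O(\varrho_0)$, as claimed.

If $\beta=3/2$, discard the shapes with $z_r\le h_0/S$ at cost $O(h_0)$, and take $y=\max(2^{-a},1/S)$. Then $O(\log S)$ increments cost $O(\varrho_0)$ each. For the others only the first term of (13) is present, and it decays geometrically. Orthogonality of martingale increments gives $O(\varrho_0\sqrt{\log S})$.

If $\beta>3/2$, set

$$h^{2\beta+1}=\frac1{mSn},\qquad\varrho=h\sqrt{mS}=\varrho_0(h_0/h)^{(2\beta-3)/4}.$$

Thus $\varrho$ is the claimed rate. Consider only the shapes with $z_r>h$, and take $y=\max(2^{-2a/(2\beta-1)},h/h_0)$. The costs (13) increase geometrically to order $\varrho$ until $y=h/h_0$. After that the second is absent and the first decays. Using the Hilbert norm $(\sum_r\|K_r*\cdot\|_2^2)^{1/2}$, for which the same bounds hold, we get

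$$\sum_{z_r>h}\mathrm E\|K_r*(\tilde\mu-\bar\mu)\|_2^2\lesssim\varrho^2.\tag{14}$$

It remains to treat $z_r\le h$ when $\beta>3/2$.

*Comparing kernels with cells*

Take this $\varrho$ in $\Phi$, and let $A=\max\{32B(k_0+1),2^{32\beta+2}\}$. Since $A=O(1/(p-1))$, we can fix $p$ so close to 1 that $A^{p-1}\le3/2$. For functions, write $[f]=(\int\Phi(f))^{1/2}$, and define

$$N_\alpha(\tau)=\sum_r(h/z_r)^\alpha[K_r*\tau]^2.$$

Split each $K_r*\tau$ according to whether its modulus exceeds $\varrho$. Apply to both parts a smooth frequency cutoff equal to 1 on the spectrum of $K_r$. Summing the small parts in $L^2$ and the large parts in $L^1$ gives

$$\|K_{\{z_r\le h\}}*\tau\|_{L^1([-2,1]^d)}\lesssim\varrho\,\{1+N_{1/8}(\tau)\}.\tag{15}$$

Build the trees by repeatedly dividing $[-2-u_j,8-u_j)$ into $B$ equal parts, where $u\in[0,5)^d$. Take

$$\omega_r=B^{-|r|}(h/z_r)^{1/4}\le h^{1/4}B^{-3|r|/4}.$$

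Choose $\ell\asymp m$ so that the shapes outside $\{0,\dots,\ell\}^d$ contribute at most 1 to $\sum_rD_r(\tau)$ whenever $\|\tau\|_{TV}\le2$. For such $\tau$ on $[-2,3]^d$, uniform $u$ and $\Lambda>0$, we claim

$$N_{1/4}(\tau)\lesssim1+D(\tau),\qquad\mathrm E_u\sum_{z_r>\Lambda h}D_r(\tau)\lesssim\Lambda^{-1/8}N_{1/8}(\tau).\tag{16}$$

For the first bound, telescope the step function approximations of $K_l(x-\cdot)$ at depths $l'\ge l$. By (4), the coefficients of the intervals at depth $l'$ satisfy $\sum_R|c_R(x)|\lesssim1$ and $\int|c_R|\lesssim B^{-l'}$. Taking products and applying Jensen's inequality gives

$$[K_r*\tau]\lesssim\sum_{r'\ge r}\Big(B^{-|r'|}\sum_{R\text{ of shape }r'}\Phi(\tau(R))\Big)^{1/2}.$$

Multiply by $(h/z_r)^{1/8}$ and apply Young's inequality in $\ell^2$.

For the second, let $b_r$ be the indicator of a box with sides $10B^{-r_j}$. Then $\mathrm E_uD_r(\tau)\lesssim(h/z_r)^{1/4}[b_r*\tau]^2$. In one dimension, the multiplier $(1-it)\mathcal Fb_l(t)$, smoothly restricted to the spectrum of $K_{l'}$, has a kernel of $L^1$-norm $\lesssim\min(1,B^{l'-l})$. Therefore

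$$[b_r*\tau]\lesssim\sum_{r'}\prod_j\min(1,B^{r_j'-r_j})^{1/2}\,[K_{r'}*\tau].$$

Young's inequality gives $\sum_r(h/z_r)^{1/8}[b_r*\tau]^2\lesssim N_{1/8}(\tau)$, and (16) follows.

*Applying the coding inequality*

Let $\xi$ be the array of cell masses of $\tilde\mu$, so that $\mathrm{Ent}(\xi)\le d\ell\log B\lesssim m$. For a constant $\Lambda\ge1$, apply Proposition 1 with

$$x_0=\mathrm E\xi,\quad t_0=h,\quad\gamma=\sqrt{m/S},\quad a_i=2^{-i},$$

$$U_i=\{z_r\le\Lambda_ih\},\qquad\Lambda_i=\Lambda2^{16\max(-i,0)}.$$

For $s\in\{p,2\}$ we have $c_{i,r}\le\varrho^{-1}t_i^{1-1/s}\omega_r^{1/s}$. By (5) and $\varrho=h\sqrt{mS}$, the first two terms of $G_i$ are $\lesssim A^{i(1-1/s)}\Lambda_i^{3/(4s)}$. Use $s=p$ for $i\ge0$ and $s=2$ for $i<0$, and bound the third term by (16). For some shift $u$, we get

$$J_i\lesssim2^i\Xi,\qquad\Xi:=\Lambda+\Lambda^{-1/8}\mathrm EN_{1/8}(\tilde\mu-\mathrm E\tilde\mu),$$

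with a constant independent of $\Lambda$.

Choose $Z_i$, $i\ge0$, good for $J_i$ and conditionally independent given $\mu$. Put $\mu_i=\bar\mu_{(Z_i,Z_{i+1},\dots)}$ and $\tau_i=\mu_i-\mu_{i+1}$. The information in $(Z_i,Z_{i+1},\dots)$ is $\lesssim(2/A)^i\Xi/h$, so $\mu_i\to\mathrm E[\tilde\mu\mid\mathcal Y]$. By (8), (16) and Lemma 2,

$$\mathrm EN_{1/4}(\tilde\mu-\mu_i)+\mathrm EN_{1/4}(\tau_i)\lesssim2^i\Xi,\qquad\mathrm E\|\tau_i\|_*^2\lesssim\frac{(2/A)^i\Xi}{hn}.$$

Let $y=2^{-16i}$. The shapes with $z_r\le yh$ contribute $\lesssim y^{1/8}2^i\Xi=2^{-i}\Xi$ to $\mathrm EN_{1/8}(\tau_i)$. By (6) and $nh^{2\beta-1}\varrho^2=1$, those with $yh<z_r\le h$ contribute

$$\lesssim y^{-2\beta}(2/A)^i\Xi\le2^{-i}\Xi.$$

Sum the square roots over $i$, add the term $\tilde\mu-\mu_0$, and use (14) for $z_r>h$. For every prior, this proves

$$\mathrm EN_{1/8}(\tilde\mu-\bar\mu)\le C\Lambda+C\Lambda^{-1/8}\mathrm EN_{1/8}(\tilde\mu-\mathrm E\tilde\mu).\tag{17}$$

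Let $e_n<\infty$ be the supremum of the left side over priors. Apply (17) to the posterior after $n$ observations, using $n$ further observations. Replacing $n$ by $2n$ or $2n+1$ changes $h$, $\varrho$ and $N_{1/8}$ by bounded factors. Hence

$$\max(e_{2n},e_{2n+1})\le C\Lambda+C\Lambda^{-1/8}e_n.$$

For $\Lambda$ large, this shows that $(e_n)$ is bounded. Now (14) and (15) give risk $O(\varrho)$. □

## 3. Lower Bound

We first convert an information bound into a bound on the $L^1$-risk.

**Lemma 4.** *Let $G=\sum_{\alpha=1}^N\sigma_\alpha L_\alpha$, with independent uniform signs $\sigma_\alpha$ and functions $L_\alpha$ on $Q$. Put $\rho^2=\sum\|L_\alpha\|_2^2$, and assume*

$$\int\Big(\sum_\alpha L_\alpha^2\Big)^2\le C_0\rho^4,\qquad\sum_{\alpha,\alpha'}\langle L_\alpha,L_{\alpha'}\rangle^2\le\frac{C_0\rho^4}N.\tag{18}$$

*There is $c_1=c_1(C_0)>0$ such that, if $I(\sigma;W)\le N/(8C_0)$ and $\mathrm P(\Omega^c)\le c_1$, every estimator $\hat G(W)$ satisfies $\mathrm E1_\Omega\|\hat G-G\|_1\ge c_1\rho$.*

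*Proof.* Let $v=\mathrm E[\sigma\mid W]$ and $\Gamma=\mathrm Evv^{\rm T}$. The eigenvalues of $\Gamma$ lie in $[0,1]$. Pinsker's inequality and independence give $\operatorname{tr}\Gamma^2\le\operatorname{tr}\Gamma\le2I(\sigma;W)$. By (18) and Cauchy–Schwarz, $\mathrm E\|\mathrm E[G\mid W]\|_2^2\le\rho^2/2$. So every estimator has mean squared error at least $\rho^2/2$.

Clip $G$ and $\hat G$ at $\pm a\rho$. Since $\mathrm E\|G\|_4^4\le3C_0\rho^4$,

$$\frac{\rho^2}2\le\frac{6C_0\rho^2}{a^2}+4a\rho\,\mathrm E1_\Omega\|\hat G-G\|_1+8a^2\rho^2\mathrm P(\Omega^c).$$

Take $a^2=24C_0$. □

**Theorem 2.** *Assume (1), (2) and $\beta>1/2$. For each class in the table,*

$$\mathfrak R_n(\mathcal P)\gtrsim n^{-1/(2\beta+1)}(\log n)^\kappa.$$

*Proof.* Making a signal coordinate independent and uniform on $[-1,0]$ removes it from the problem. We may thus assume $d=\nu$. The cases with $\kappa=0$ follow from that of $\mathcal P_{\rm bd}$ with $d=1$.

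*Random Riesz products*

Take $b=2$ for $\mathcal P_{\rm bd}$, and $b=4$ for $\mathcal P_{\rm all}$ with $d\ge2$. Let $\pi$ be the law on $[0,1/2]^d$ with independent coordinates $\frac{b-1}2\sum_{l\ge1}\xi_lb^{-l}$, where the $\xi_l$ are independent fair binary digits. It is uniform for $b=2$ and a Cantor measure for $b=4$.

In this section, a cell $R$ of shape $r$ is the box determined by the first $r_j$ digits of each coordinate. Let $\chi_R=1_R\prod_j(-1)^{\xi_{j,r_j+1}}$ be its Haar function. For $k\asymp m$, chosen below, let $\mathcal R$ be the set of cells with $|r|=k$, and put $h=b^{-k}$. Then $\#\mathcal R\asymp S2^k$. With independent signs $\sigma_R$ and a small constant $c>0$, define

$$f=\prod_{R\in\mathcal R}(1+\gamma\sigma_R\chi_R),\qquad\gamma^2=ck^{2-d},\qquad\text{if }b=4,$$

$$f=1+\frac12\operatorname{Im}\prod_{R\in\mathcal R}(1+2\mathrm i\gamma\sigma_R\chi_R),\qquad\gamma^2=ck^{1-d},\qquad\text{if }b=2.$$

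Such products go back to [8] and [15]. We have $f\ge0$, and $f\le2$ if $b=2$. Write $f=1+\gamma\sum\sigma_R\chi_R+f_2$, where $f_2$ contains the terms of degree at least two in the signs. Constants below are independent of small $c$ until $c$ is fixed.

We count common cells as in Lemma 2.3 of [2]. Suppose that $x_j$ and $y_j$ share exactly $l_j$ initial digits for each $j$. This event has $\pi\otimes\pi$-measure $2^{-|l|-d}$. Put $t=|l|-k$. If $t<0$, no cell of $\mathcal R$ contains both points. Otherwise the number of such cells is $N_{xy}\le\min(t+1,k+1)^{d-1}$, so $\gamma^2N_{xy}\lesssim c(t+1)$.

The covariances of $f$ and $f_2$ at $(x,y)$ are bounded in modulus by $(4\gamma^2N_{xy})^je^{4\gamma^2N_{xy}}$, with $j=1$ and $j=2$ respectively. Hence both $f'=f$ and $f'=f_2/\gamma$ satisfy

$$|\mathrm{Cov}(f'(x),f'(y))|\lesssim\gamma^22^{t/4}1_{\{t\ge0\}}.$$

Let $|\psi|\le1$ be supported in a cell of any shape $r$. Summing over $l\ge r$ gives

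$$\mathrm{Var}\int\psi f'\,d\pi\lesssim\gamma^22^{-k-|r|}\,(1+(k-|r|)_+)^{d-1}.\tag{19}$$

*Revealing the low frequencies*

Put $\|\tau\|_{-s}^2=\int|\mathcal F\tau|^2\prod_j(1+t_j^2)^{-s}dt$ for $s\in\{1,\beta\}$. Take tensor products of sufficiently regular Daubechies wavelets, normalized in $L^\infty$ and grouped by the scales $b^{-r_j}$. Let $\Psi_r$ be those of shape $r$ that meet the support of $\pi$. There are $O(2^{|r|})$ of them, and each meets $O(1)$ cells of shape $r$. For $\tau$ carried by that support, the wavelet characterization of Sobolev spaces reads

$$\|\tau\|_{-s}^2\asymp\sum_rb^{(1-2s)|r|}\sum_{\psi\in\Psi_r}\Big(\int\psi\,d\tau\Big)^2.$$

For both choices of $f'$, every $i\ge i_0$ and every $\psi\in\Psi_r$ with $|r|=k-i$, reveal $\int\psi f'd\pi$ with independent Gaussian noise of variance $\gamma^24^{-k}b^{-2(\beta+1)i}$. Call these data $Z$. By (19) and the Gaussian channel bound, each coefficient carries $O(i)$ nats. Hence, given $\eta>0$, a large constant $i_0$ ensures

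$$I(\sigma;Z)\le CS\sum_{i\ge i_0}i\,2^{k-i}\le\eta\,\#\mathcal R.\tag{20}$$

Bound the posterior variances of the revealed coefficients by their noise variances, and those of the others by (19). Since $s>1/2$, the resulting series converge and give

$$\mathrm E\|f'\pi-\mathrm E[f'\pi\mid Z]\|_{-s}^2\le C_\eta\gamma^2S2^{-k}h^{2s-1}.\tag{21}$$

*The prior*

Take $T$ independent copies of $(f,Z)$. From now on, $\sigma$ and $Z$ denote the complete collections. For shifts $u_1,\dots,u_T\in[0,1/2]^d$, put

$$\Pi=\frac{2^{-d-2}}T\sum_{a=1}^T(f^{(a)}\pi)(\cdot-u_a),\qquad\delta=T2^kh.$$

For $b=2$, take $T=1$, so that $\delta=1$. For $b=4$, take either $T=2^k$ or $T=\lceil2^k/S\rceil$, so that $\delta=1$ or $\delta\asymp1/S$. The number of signs is $N=T\,\#\mathcal R\asymp S\delta/h$.

Following [6], let $\mu_0$ be a product of standard Cauchy laws. On $\Omega=\{\Pi(Q)\le1/2\}$, set $\mu=\Pi+(1-\Pi(Q))\mu_0$, and otherwise set $\mu=\mu_0$. By (19) with $r=0$, $\mathrm P(\Omega^c)\to0$. If $b=2$, then $\mu\in\mathcal P_{\rm bd}$.

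Let $L_R$ be $2^{k+d}$ times the distribution function of $\chi_R\pi$. Then $0\le L_R\le1_R$ and $\|L_R\|_2^2\asymp h$. The part of $F_\Pi$ that is linear in the signs is

$$G=\frac{\gamma2^{-k-2d-2}}T\sum_{a,R}\sigma_{a,R}L_R(\cdot-u_a),\qquad\rho^2=\mathrm E\|G\|_2^2\asymp\frac{\gamma^2Sh^2}\delta.$$

*Choosing the shifts*

For (18), it suffices that

$$\int\Big(\sum_{a,R}1_{R+u_a}\Big)^2\lesssim(Nh)^2,\qquad\sum_{a,a',R,R'}|(R+u_a)\cap(R'+u_{a'})|^2\lesssim Nh^2.\tag{22}$$

Fix $R\in\mathcal R$ of shape $r$. There are $O((i+1)^{d-1})$ shapes $r'$ with $|r'|=k$ and $\sum_j(r_j'-r_j)_+=i$. For each of them, $2^i$ cells overlap $R$, each in volume $\asymp hb^{-i}$. Thus $\sum_{R'}|R\cap R'|^2\lesssim h^2$. For $b=2$ this proves (22), because $\sum_R1_R\lesssim S\asymp Nh$.

For $b=4$, the same count also gives $\sum_{R'}|R\cap R'|\lesssim h$. The terms with $a=a'$ therefore contribute $O(Nh)$ and $O(Nh^2)$ to the two sums. Under independent uniform shifts, the other terms have expectations $O((Nh)^2)$ and

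$$O\Big(T^2\,\#\mathcal R\,2^kh^3\sum_i(i+1)^{d-1}4^{-i}\Big)=O(N\delta h^2).$$

Since $Nh\gtrsim1$ and $\delta\le1$, we can fix shifts satisfying (22).

*Bounding the information in the sample*

Let $g$ be the noise density, $g_0=\mu_0*g$ and $\tau=\Pi-\mathrm E[\Pi\mid Z]$. We have $g_0(y)\gtrsim\prod_j(1+y_j^2)^{-1}$, and (2) gives $|\varphi_j|+|\varphi_j'|\lesssim(1+|t|)^{-\beta}$. By Plancherel's identity,

$$\int\frac{(\tau*g)^2}{g_0}\lesssim\sum_{J\subset\{1,\dots,d\}}\Big\|\Big(\prod_{j\in J}x_j\Big)\tau\Big\|_{-\beta}^2\lesssim\|\tau\|_{-\beta}^2.$$

The last step uses that $\tau$ is supported in $Q$.

Every possible observation density is at least $g_0/2$. Bound the Kullback–Leibler divergence from $\mathrm E[\mu*g\mid Z,1_\Omega]$ by the $\chi^2$-divergence. Since conditional means minimize squared error,

$$I(\sigma;Y_1,\dots,Y_n\mid Z,1_\Omega)\le2n\,\mathrm E\int\frac{(\tau*g-\tau(Q)g_0)^2}{g_0}\lesssim n\,\mathrm E\|\tau\|_{-\beta}^2.$$

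By (21) and independence of the copies, this is at most $C_\eta n\gamma^2Sh^{2\beta}/\delta$. Choose $k$ so that

$$h^{2\beta+1}\asymp\frac Sn\quad(b=2),\qquad h^{2\beta+1}\asymp\frac{\delta^2S}{mn}\quad(b=4).$$

With (20), the data $W=(Z,1_\Omega,Y_1,\dots,Y_n)$ then satisfy

$$I(\sigma;W)\le(\eta+C_\eta c)N+\log2.$$

*Conclusion of the proof*

On $\Omega$, $F_\mu$ is the sum of a nonrandom function, $G$, and $G_2=F_{\Pi_2}-\Pi_2(Q)F_{\mu_0}$. Here $\Pi_2$ is built from $f_2$ as $\Pi$ is from $f$. For any $\tau$ supported in $Q$, duality in each coordinate gives $\|F_\tau\|_{L^2(Q)}+|\tau(Q)|\lesssim\|\tau\|_{-1}$. So (21), with $f'=f_2/\gamma$ and $s=1$, yields

$$\mathrm E\|G_2-\mathrm E[G_2\mid Z]\|_{L^2(Q)}^2\le C_\eta\gamma^2\rho^2\le C_\eta c\rho^2.$$

Choose $\eta$, and then $c$, small. Given an estimator of $F_\mu$, subtract the nonrandom part and $\mathrm E[G_2\mid Z]$ to obtain an estimator of $G$. Lemma 4 shows that $\mathfrak R_n\gtrsim\rho$.

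For $b=2$, $\rho\asymp(S/n)^{1/(2\beta+1)}$. For $b=4$,

$$\rho\asymp\sqrt{\frac m\delta}\,\Big(\frac{\delta^2S}{mn}\Big)^{1/(2\beta+1)}.\tag{23}$$

The choices $\delta=1$ and $\delta\asymp1/S$ give the last two rows of the table. □

**Remark 1.** Up to constants, $\delta$ is the fraction of rectangles of a given shape that $\Pi$ occupies. Its exponent in (23) changes sign exactly at $\beta=3/2$.

**Remark 2.** Requiring a Lebesgue density, as in [13], does not change the rate for $\mathcal P_{\rm all}$. Convolving the laws above with a sufficiently concentrated uniform law changes the risk of $[0,1]$-valued estimators by arbitrarily little.

## 4. Conclusion

Apart from one critical error order, we have found the exact order of the minimax risk for multivariate distribution function deconvolution without any assumption on the signal. For $\nu\ge2$, the rates on $\mathcal P_{\rm ind}$, $\mathcal P_{\rm bd}$ and $\mathcal P_{\rm all}$ are strictly ordered, while for $\nu=1$ they coincide. This settles, for the local loss, the question left in Remark 3 of [13].

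Two problems remain. One is to decide whether any power of $\log\log n$ is needed at $\beta=3/2$. The other is to find a computationally efficient optimal estimator on $\mathcal P_{\rm all}$, since ours is obtained through the minimax theorem.
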